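**A Short Proof of Asymptotic Normality for Local Linear M-Estimators with Missing Responses**

Claude

*Autonomous unpublished manuscript*

Luo, Zhang, and Xu stated a common normal limit for three local linear M-estimators with responses missing at random. We prove this result, together with consistency, by one elementary argument that needs no convergence rate for the estimated selection probability. It applies at a point where the design density and the selection probability are positive and continuous, for all bandwidths with $h\to0$ and $nh\to\infty$. The limit holds for consistent solutions, which are shown to exist, and for all solutions when the loss is convex. Besides the original smoothness and moment conditions, we assume local uniform integrability of the derivative of the score. This is automatic for independent errors with finite variance and a continuous scale function, and an example shows that the original statement can fail without it.

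## 1. Introduction

Local linear fitting adapts well to the design and to boundaries [1], but its least squares form is sensitive to outliers. Fan and Jiang (see [2]) used an outlier-resistant loss instead and proved existence and asymptotic normality of the resulting estimators for complete data.

With missing responses, one starts from independent copies $(X_i,Y_i,\delta_i)$, $i=1,\dots,n$, of $(X,Y,\delta)$, where $\delta_i\in\{0,1\}$ and $Y_i$ is recorded only if $\delta_i=1$. We assume throughout that the responses are missing at random (MAR):
$$P(\delta=1\mid X,Y)=P(\delta=1\mid X)=p(X).\tag{1}$$

Wang et al. (see [3]) studied estimated selection probabilities in local linear regression with missing covariates. For missing responses, Chen et al. (see [4]) found that complete-case and weighted local quasi-likelihood estimators agree to first order, and Boente et al. (see [5]) studied robust local smoothers. Luo, Zhang, and Xu (see [6]) considered complete-case, weighted, and estimated weighted local linear M-estimators. Their main result is that all three have the same normal limit.

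The proof in [6] uses seven lemmas and three cases, and refers to [2] for consistency. Much of it concerns the estimator $\hat p$ of $p$: inverse moments, bias, variance, and an imported uniform expansion. For $h=cn^{-\beta}$, that expansion is stated only for $1/4<\beta<1/2$, whereas the theorem allows $0<\beta<1$. Also, Lemma 9 of [6] bounds the effect of $\hat p$ by $o_p(1)$ where $o_p((nh)^{-1/2})$ is needed. The transfer principle of Koul et al. (see [7]) offers a shortcut for complete-case statistics. However, it presupposes the complete-data theorem, and it does not cover estimated weights, which use the incomplete cases.

Our proof removes all rate calculations for $\hat p$. Given the covariates and the indicators, the weights are constants while the scores remain independent and centered. It therefore suffices that the weights be nearly constant on the smoothing window. A single law of large numbers gives both this fact and the linearization of the estimating equations. That linearization then yields existence, consistency, and normality for all three estimators at once. Beyond calculus and elementary probability, only Lyapunov's central limit theorem is used.

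The ingredients have precedents. In parametric models with a correct conditional specification, it is known that estimating covariate-dependent weights has no first-order effect; see Wooldridge [8]. Locating a root by a sign condition on a small sphere goes back to Cramér [9] and Aitchison and Silvey [10]; it takes the place of the contraction arguments of [11, 12]. Our first-moment bound on the oscillation of $\psi'$ is the one used in Lemma 3 of [6].

Section 2 defines the estimators and Section 3 states the theorems. Section 4 examines the conditions through examples. The proofs are in Section 5.

## 2. Model and Estimators

*2.1. The Model.* Let
$$Y_i=m(X_i)+\varepsilon_i,\tag{2}$$
where $X$ is real-valued with density $f$, and the law of $\varepsilon$ may depend on $X$. Write $E_t$ for expectation given $X=t$. For a fixed point $x$, a kernel $K$, and a bandwidth $h=h_n$, put
$$N=nh,\qquad U_i=\frac{X_i-x}{h},\qquad K_i=K(U_i),\qquad Z_i=(1,U_i)^T,\qquad s_l=\int u^lK(u)\,du.$$

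*2.2. The Complete-Case and Weighted M-Estimators.* Let $\rho$ be a loss with derivative $\psi$. Given weights $w_i$, consider the criterion
$$\sum_i w_i\delta_iK_i\,\rho\big(Y_i-a-b(X_i-x)\big)\tag{3}$$
and its estimating equations
$$\sum_i w_i\delta_iK_iZ_i\,\psi\big(Y_i-a-b(X_i-x)\big)=0,\tag{4}$$
where terms with $K_i=0$ are omitted. The complete-case estimator has $w_i=1$, and the weighted estimator has $w_i=1/p(X_i)$.

*2.3. The Estimated Weighted M-Estimator.* Here $w_i=1/\hat p(X_i)$, where $\hat p$ is the local linear least squares smoother of the $\delta_j$ with the same kernel and bandwidth. Explicitly,
$$\hat p(x+hv)=\frac{L_2(v)D_0(v)-L_1(v)D_1(v)}{L_2(v)L_0(v)-L_1(v)^2},\tag{5}$$
where
$$L_l(v)=\frac1N\sum_j(U_j-v)^lK(U_j-v),\qquad D_l(v)=\frac1N\sum_j\delta_j(U_j-v)^lK(U_j-v).$$

For any of the three weightings, a *sequence of solutions* is a random sequence $(a,b)=(\hat m_M(x),\hat m_M'(x))$ that satisfies (4) with probability tending to one.

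## 3. Main Results

We use the following conditions, in which $J$ is a compact interval with $x$ in its interior.

(C1) $m$ is twice continuously differentiable near $x$.

(C2) $h\to0$ and $nh\to\infty$.

(C3) $f$ is positive and continuous at $x$.

(C4) $K$ is a continuous probability density vanishing outside $[-1,1]$.

(C5) $E_t\psi(\varepsilon)=0$ for $t\in J$.

(C6) $\psi$ is differentiable. The functions $\gamma_1(t)=E_t\psi'(\varepsilon)$ and $\gamma_2(t)=E_t\psi^2(\varepsilon)$ are positive and continuous at $x$. For some $\kappa>0$, $\sup_{t\in J}E_t|\psi(\varepsilon)|^{2+\kappa}<\infty$.

(C7) With $\omega(y,\eta)=\sup_{|z|\le\eta}|\psi'(y+z)-\psi'(y)|$, we have $\sup_{t\in J}E_t\,\omega(\varepsilon,\eta)\to0$ as $\eta\to0$.

(C8) $p$ is positive and continuous at $x$.

(C9) $\sup_{t\in J}E_t(|\psi'(\varepsilon)|-M)_+\to0$ as $M\to\infty$.

Conditions (C1)–(C7) are conditions (1)–(7) of [6] with the unused parts deleted. Condition (C8) is implicit in [6], which assumes that $p''$ is bounded and divides by $p(x)$. Condition (C9) is not listed there. It justifies the law of large numbers asserted in equation (21) of [6]. Section 4 shows that it follows from the other conditions in the usual error models and cannot be omitted in general.

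**Theorem 1.** *Assume (C1)–(C9). For each of the three weightings, there is a sequence of solutions such that*
$$\hat m_M(x)-m(x)\xrightarrow{P}0,\qquad h\big(\hat m_M'(x)-m'(x)\big)\xrightarrow{P}0.\tag{6}$$
*If $\rho$ is convex, then (6) holds for every sequence of solutions, and with probability tending to one the solutions of (4) are exactly the minimizers of (3).*

Let $K^*(u)=(s_2-s_1u)K(u)/(s_2-s_1^2)$ be the equivalent kernel [1]. The proof in [6] takes $s_1=0$, in which case $K^*=K$.

**Theorem 2.** *Assume (C1)–(C9). For each of the three weightings, every sequence of solutions satisfying (6) obeys*
$$\sqrt{nh}\,\big(\hat m_M(x)-m(x)-C_n\big)\xrightarrow{\mathscr L}\mathcal N(0,\pi(x)),\tag{7}$$
*where*
$$C_n=\frac{h^2}{2}\Big(m''(x)\int u^2K^*(u)\,du+o_p(1)\Big),\qquad 
\pi(x)=\frac{\gamma_2(x)\int K^*(u)^2\,du}{\gamma_1(x)^2f(x)p(x)}.\tag{8}$$

For $s_1=0$, these are the bias and variance in Theorem 2 of [6]. We do not need $f$ to be Lipschitz, $p$ to be differentiable, or $h$ to be a power of $n$.

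## 4. Examples

This section compares our formulation with that of [6]. Nothing in it is used in Section 5.

*4.1. Models in Which (C9) Is Automatic.* Clearly (C9) holds if $\psi'$ is bounded, or if $E_t|\psi'(\varepsilon)|^q$ is bounded on $J$ for some $q>1$. It also follows from (C6) and (C7) when $\varepsilon=\sigma(X)e$, with $\sigma$ continuous on $J$, $e$ independent of $X$, and $Ee^2<\infty$.

To see this, let $\ell$ be the length of the interval $I=\sigma(J)$. If $\ell=0$, then (C9) concerns a single integrable variable. Otherwise fix $\eta>0$ and let $y=se$ with $s\in I$. For either sign and $0\le z\le\eta$, the mean value theorem gives
$$z|\psi'(y)|\le z\,\omega(y,\eta)+|\psi(y)|+|\psi(y\pm z)|.$$
If $|e|\ell\ge2\eta$, one choice of sign keeps $y\pm z$ in $eI$ for all these $z$. If not, $y\pm z$ stays in a fixed bounded set. Integrating over $z$ gives, for a constant $c_\eta$,
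$$|\psi'(se)|\le\omega(se,\eta)+\frac2\eta|\psi(se)|+\frac2{\eta^2}\Big(c_\eta+|e|\int_I|\psi(s'e)|\,ds'\Big).$$
The second term is bounded in $L^2$ over $s\in I$. The third does not depend on $s$ and is integrable by the Cauchy–Schwarz inequality. Both are thus uniformly integrable. The mean of the first is uniformly small for small $\eta$, and (C9) follows.

*4.2. Failure without (C9).* Let $X$ be uniform on $[-1,1]$, $x=0$, $m\equiv0$, $p\equiv1$, $h=n^{-1/3}$, and let $K$ be symmetric. Choose a smooth odd $\psi$ with
$$\psi(y)=y\quad(|y|\le2),\qquad \psi(y)=2^k(y-4k)\quad(|y-4k|\le1,\ k=1,2,\dots).$$
Given $X=t\neq0$, put $k=\lceil1/|t|\rceil$. Let $\varepsilon$ be symmetric, with $|\varepsilon|=4k$ with probability $2^{-k}$ and $|\varepsilon|=1$ otherwise.

Then $\gamma_1(t)=2-2^{-k}$ and $\gamma_2(t)=1-2^{-k}$, whose continuous values at $0$ are $2$ and $1$. The conditional variance of $\varepsilon$ is bounded, $|\psi(\varepsilon)|\le1$, and $\psi$ is affine within distance $1$ of $\varepsilon$. So all hypotheses of [6] hold, and its variance formula gives $\frac12\int K^2$.

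However, with probability at least $1-n2^{-1/h}\to1$, every error with $|X_i|\le h$ equals $\pm1$. Equations (4) then coincide with those for the errors $\operatorname{sign}(\varepsilon_i)$, which are independent of the $X_i$ and have $\gamma_1=\gamma_2=1$. By Theorem 2, the true limiting variance of a consistent solution is $2\int K^2$.

*4.3. The Choice of Solution.* The conditions allow $\rho(y)=-\cos y$ with independent standard normal errors. Adding a period to $a$ preserves both solutions and minimizers. For nonconvex losses, consistency must therefore be read as an existence statement, as in [2].

*4.4. The Form of the Bias.* Let $s_1=0$. In [6] the bias is written as $\frac12m''(x)h^2s_2(1+o_p(1))$. This form can be used in (7) if $m''(x)\ne0$ or $nh^5=O(1)$. In general it must be read as (8). For instance, take $\psi(y)=y$, $p\equiv1$, $m(t)=t^4$, and $x=0$. The complete-case estimator is then $h^4(s_4+o_p(1))+O_p(N^{-1/2})$, so (7) fails with $C_n=0$ when $nh^9\to\infty$.

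## 5. The Proofs of the Theorems

We assume (C1)–(C9) and begin with three lemmas. For $\xi=\xi(X,Y,\delta)$, write $\xi_i=\xi(X_i,Y_i,\delta_i)$. For all $n$ beyond an index that does not depend on $\xi$,
$$E\,\frac1N\sum_{|U_i|\le2}|\xi_i|=\int_{-2}^2\big(E_{x+hu}|\xi|\big)f(x+hu)\,du\le8f(x)\sup_{t\in J}E_t|\xi|.\tag{9}$$

**Lemma 3.** *Suppose that $E_t\xi\to\mu$ as $t\to x$, and that $\tau(M)=\sup_{t\in J}E_t(|\xi|-M)_+\to0$ as $M\to\infty$. If $g$ is continuous and vanishes outside $[-1,1]$, then*
$$\sup_{|v|\le1}\Big|\frac1N\sum_i\xi_i\,g(U_i-v)-\mu f(x)\int g\Big|\xrightarrow{P}0.$$

*Proof.* Call the average $T_n(v)$. For fixed $v$,
$$ET_n(v)=\int g(u-v)\,(E_{x+hu}\xi)\,f(x+hu)\,du\longrightarrow\mu f(x)\int g.$$
Split $\xi$ into its value clipped to $[-M,M]$ and a remainder of size $(|\xi|-M)_+$. Use (9) to bound the variance of the first contribution and the absolute mean of the second. This gives
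$$E|T_n(v)-ET_n(v)|\le c\,\big(MN^{-1/2}+\tau(M)\big),$$
with $c$ independent of $n$ and $M$. Letting $n\to\infty$ and then $M\to\infty$ proves convergence at each $v$. Finally,
$$|T_n(v)-T_n(v')|\le\sup_u|g(u-v)-g(u-v')|\cdot\frac1N\sum_{|U_i|\le2}|\xi_i|.$$
The last factor is $O_p(1)$ by (9), and $g$ is uniformly continuous. Hence convergence on finite grids implies uniform convergence. □

A common positive factor in the weights changes neither solutions nor minimizers. From now on we therefore take
$$w_i=1,\qquad w_i=p(x)/p(X_i),\qquad\text{or}\qquad w_i=p(x)/\hat p(X_i),$$
and set
$$\Delta_n=\max_{|U_i|\le1}|w_i-1|,\qquad V_n=\frac1N\sum_iw_i\delta_iK_iZ_i\,\psi(\varepsilon_i).$$

**Lemma 4.** *For each weighting, $\Delta_n=o_p(1)$ and $\sqrt N\,V_n\xrightarrow{\mathscr L}\mathcal N(0,\Sigma)$, where*
$$\Sigma=f(x)p(x)\gamma_2(x)\int(1,u)^T(1,u)\,K^2(u)\,du.$$

*Proof.* Apply Lemma 3 with $g(u)=u^lK(u)$ and $\xi=1$ or $\xi=\delta$. In probability and uniformly for $|v|\le1$, we get $L_l(v)\to f(x)s_l$ and $D_l(v)\to f(x)p(x)s_l$. Since $s_2-s_1^2>0$, formula (5) gives
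$$\sup_{|v|\le1}|\hat p(x+hv)-p(x)|=o_p(1).$$
Together with (C8), this proves $\Delta_n=o_p(1)$.

Let $\mathcal G=\sigma(X_i,\delta_i:i\le n)$. The event that some weight with $|U_i|\le1$ is undefined or nonpositive belongs to $\mathcal G$ and has probability tending to zero. On that event we reset all weights to $1$, which affects no limit statement.

The weights are $\mathcal G$-measurable. Given $\mathcal G$, the $\varepsilon_i$ are independent, and by (1) each has its conditional law given $X_i$. By (C5) the cross terms therefore vanish when we compare $V_n$ with its unweighted version $V_n^0$:
$$E\big(N|V_n-V_n^0|^2\mid\mathcal G\big)=\frac1N\sum_i(w_i-1)^2\delta_iK_i^2|Z_i|^2\gamma_2(X_i)\le\Delta_n^2\,O_p(1)=o_p(1).\tag{10}$$
The inequality uses (9). The conditional Chebyshev inequality and bounded convergence now give $\sqrt N(V_n-V_n^0)=o_p(1)$.

The vector $\sqrt N\,V_n^0$ is a sum of independent centered terms, with total covariance
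$$\int(1,u)^T(1,u)\,K^2(u)\,(fp\gamma_2)(x+hu)\,du\longrightarrow\Sigma.$$
By (9) and (C6), their absolute moments of order $2+\kappa$ sum to $O(N^{-\kappa/2})$. Lyapunov's theorem finishes the proof. □

Next put
$$\theta=\big(a-m(x),\ h(b-m'(x))\big)^T,\qquad R_i=m(X_i)-m(x)-m'(x)(X_i-x).$$
Let $Q_n(\theta)$ be the criterion (3) divided by $N$. Then (4) reads $S_n(\theta)=0$, where
$$S_n(\theta)=-\nabla Q_n(\theta)=\frac1N\sum_iw_i\delta_iK_iZ_i\,\psi(\varepsilon_i+R_i-Z_i^T\theta).$$
With $\lambda=f(x)p(x)\gamma_1(x)>0$, define
$$A=\lambda\begin{pmatrix}1&s_1\\ s_1&s_2\end{pmatrix},\qquad B=\frac{\lambda\, m''(x)}2\begin{pmatrix}s_2\\ s_3\end{pmatrix}.$$
The matrix $A$ is positive definite. Call a nonrandom sequence $r_n$ *admissible* if $r_n\to0$ and $r_n/(h^2+N^{-1/2})\to\infty$. Such sequences exist by (C2).

**Lemma 5.** *If $r_n$ is admissible, then*
$$S_n(\theta)=V_n+h^2\big(B+o_p(1)\big)-\big(A+o_p(1)\big)\theta,\tag{11}$$
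*where both $o_p(1)$ terms are uniform over $|\theta|\le r_n$.*

*Proof.* Only indices with $|U_i|\le1$ matter. Uniformly over them, Taylor's formula gives $R_i/h^2=\frac12m''(x)U_i^2+o(1)$. Hence $|R_i-Z_i^T\theta|\le2r_n$ for large $n$. The mean value theorem gives the exact identity
$$S_n(\theta)=V_n+\frac1N\sum_iw_id_i(\theta)\,\delta_iK_iZ_i\,(R_i-Z_i^T\theta),\tag{12}$$
with $|d_i(\theta)-\psi'(\varepsilon_i)|\le\omega(\varepsilon_i,2r_n)$. Moreover,
$$\frac1N\sum_iK_i\,|w_id_i(\theta)-\psi'(\varepsilon_i)|\le(1+\Delta_n)\,\frac1N\sum_iK_i\,\omega(\varepsilon_i,2r_n)+\Delta_n\,\frac1N\sum_iK_i|\psi'(\varepsilon_i)|.$$
The right side does not involve $\theta$. By (9), (C7), and (C9), its two averages are $o_p(1)$ and $O_p(1)$, respectively, so it is $o_p(1)$.

Since $Z_i$ and $R_i/h^2$ are bounded, we may replace $w_id_i(\theta)$ by $\psi'(\varepsilon_i)$ in (12), and then $R_i/h^2$ by $\frac12m''(x)U_i^2$. This changes the coefficients of $h^2$ and $\theta$ by a uniform $o_p(1)$. The averages that remain are
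$$\frac1N\sum_i\delta_i\psi'(\varepsilon_i)K_iU_i^l,\qquad l=0,1,2,3.$$
By (1), $E_t[\delta\psi'(\varepsilon)]=p(t)\gamma_1(t)$. Lemma 3 and (C9) thus show that these averages converge in probability to $\lambda s_l$, which is (11). □

*Proof of Theorem 1.* Take an admissible $r_n$. By Lemma 4, $V_n=O_p(N^{-1/2})=o_p(r_n)$. So (11) gives, uniformly on the circle $|\theta|=r_n$,
$$\theta^T\nabla Q_n(\theta)=\theta^TA\theta+o_p(r_n^2).$$
With probability tending to one, the outward derivative of $Q_n$ is therefore positive on the whole circle. On that event, every minimizer of $Q_n$ over the closed disk is an interior point and solves $S_n(\theta)=0$. The lexicographically first such minimizer is a measurable choice. Since $r_n\to0$, it satisfies (6).

If $\rho$ is convex, so is $Q_n$, and its stationary points are exactly its global minimizers. On the same event, convexity keeps the outward derivative positive beyond the circle. Hence every solution lies inside the disk. □

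*Proof of Theorem 2.* Let $\hat\theta_n$ correspond to a sequence of solutions satisfying (6). Since $\hat\theta_n=o_p(1)$, there is a nonrandom $r_n\to0$ with $P(|\hat\theta_n|>r_n)\to0$. Enlarging $r_n$ if necessary, we may take it admissible. Then (11) and $V_n=O_p(N^{-1/2})$ yield
$$\begin{aligned}
\hat\theta_n&=\big(A+o_p(1)\big)^{-1}\big(V_n+h^2(B+o_p(1))\big)\\
&=h^2\big(A^{-1}B+o_p(1)\big)+A^{-1}V_n+o_p(N^{-1/2}).
\end{aligned}\tag{13}$$

The first coordinate of $\hat\theta_n$ is $\hat m_M(x)-m(x)$. The first row of $A^{-1}$ is
$$\alpha^T=\frac{(s_2,\,-s_1)}{\lambda(s_2-s_1^2)},\qquad\text{so that}\qquad \alpha^T(1,u)^TK(u)=\frac{K^*(u)}{\lambda}.$$
Consequently,
$$\alpha^TB=\tfrac12m''(x)\int u^2K^*(u)\,du,\qquad\alpha^T\Sigma\alpha=\pi(x).$$
Let $C_n$ be the first coordinate of the $h^2$ term in (13). It has the form (8), and by Lemma 4,
$$\sqrt N\big(\hat m_M(x)-m(x)-C_n\big)=\alpha^T\sqrt N\,V_n+o_p(1)\xrightarrow{\mathscr L}\mathcal N(0,\pi(x)).$$
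This is (7). □
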